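# Hedging Structured Concepts with Tolls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We present *Toll Hedge*, an online algorithm for concepts that are built from $d$ components and have additive losses. Koolen, Warmuth and Kivinen proved the regret bound $\sqrt{2\ell^\star U\ln(d/U)}+U\ln(d/U)$ when the best concept has $U$ components and loss $\ell^\star$. We show that this expression may instead be summed over the parts of any partition of the best concept. The constants are unchanged, and the bound can fall by a factor of nearly $\sqrt U$. Up to a constant factor, the bound survives a unit charge for every change of concept, a setting in which earlier guarantees lose another factor $\sqrt U$. The algorithm follows a perturbed leader with respect to tolls, which it raises on overused components. We prove matching lower bounds for sets, permutations, paths and spanning trees, for every switching cost and every division of the loss among components. Without switching costs, we also determine the best class-independent bounds exactly in the limit of many components.

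## 1 Introduction

Many online decisions are assembled from parts, such as a route from edges or a ranking from assignments. We model them by a class of concepts $\mathcal C\subseteq\{0,1\}^d$. In each trial the learner picks a concept, every component receives a loss in $[0,1]$, and the learner pays for the components it used. Its regret is its expected total payment minus the loss $\ell^\star$ of the best concept.

Koolen, Warmuth and Kivinen [KWK10] introduced Component Hedge (CH) for this task. On a symmetric class whose concepts all have $U$ components, CH tuned to $\ell^\star$ has regret at most

$$\sqrt{2\ell^\star H}+H,\qquad H=U\ln(d/U). \tag{1}$$

They matched this within constant factors on several classes, and [ABL14] established the corresponding minimax rate for a fixed horizon. The general bounds for Follow the Perturbed Leader (FPL) [KV05] and for Expanded Hedge (EH), which runs Hedge [FS97] on whole concepts, are larger by a *range factor* of at least $\sqrt U$.

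Two range factors remain. The first is inside (1), whose leading term is what $U$ components of loss $\ell^\star/U$ would contribute. The bound does not shrink when a single component carries all the loss of the best concept.

The second appears when changing the concept is costly, as when packets must be rerouted. CH samples afresh in every trial. The known algorithms for concept classes that switch rarely [KV05, GVW10, DLN13, AT18] are variants of FPL and EH, and their bounds have the range factor.

**Our contribution** Toll Hedge (TH) removes both factors, for every class. Charge $c\ge0$ for each change of concept and include these charges in the regret. Split the best concept into parts in any way. Let part $j$ have $U_j$ components and loss $b_j$, and put $H_j=U_j\ln(d/U_j)$. For any $\varepsilon>0$, TH tuned to the numbers $U_j,b_j$ has regret at most

$$\sum_j\Big((\sqrt2+2\sqrt c)\sqrt{b_jH_j}+(1+\sqrt c)^2H_j\Big)+\varepsilon. \tag{2}$$

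With one part and $c=0$ this is (1). With singleton parts, $\sqrt{\ell^\star U\ln(d/U)}$ becomes $\sum_i\sqrt{L_i\ln d}$, where the $L_i$ are the total losses of the best concept's components. Up to a constant factor, the singleton bound needs no tuning.

We prove two kinds of optimality. For the classes of [KWK10] we find the minimax regret within a constant factor, for every $c$ and every profile of component losses. For $c=0$ we also characterize, by an optimal stopping problem, the asymptotically achievable class-independent guarantees of the form $\sum_i g(L_i)+A$ with $g$ concave and nondecreasing. In particular, the trade-off behind (1) is exactly optimal among guarantees linear in $\ell^\star$.

Several ingredients are borrowed. Separate learning rates for separate coordinates, and copies of a coordinate with different rates, come from multi-scale expert algorithms [BDHN17, CLW21]. Our coupling of perturbations is a form of Follow the Lazy Leader [KV05], and the tolls resemble the congestion prices of packing algorithms [GK07]. The new step is to feed the lazy leader tolls that only ever rise, chosen to keep its usage of each component below a CH-like weight.

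**Paper outline** Section 2 gives the algorithm and its guarantees, and Section 3 applies them to concrete classes. Section 4 proves the lower bounds. Section 5 shows that CH does not have the new guarantee and discusses related work. Section 6 lists open problems.

## 2 Toll Hedge

**Prediction task** Fix $d\ge2$ and a class $\mathcal C$ of nonempty subsets of $[d]$, identified with their incidence vectors. In trial $t$ the learner plays $C^t\in\mathcal C$ and then sees $\ell^t\in[0,1]^d$. The loss sequence is fixed in advance, which is necessary when switches are charged [AT18]. Its length is unknown to the learner. Write

$$L=\sum_t\ell^t,\qquad \mathrm{cost}=\sum_tC^t\cdot\ell^t+c\,\big|\{t\ge2:C^t\ne C^{t-1}\}\big|,\qquad m=1+c.$$

The regret against $C$ is $\mathbb E[\mathrm{cost}]-C\cdot L$. The case $c=0$ is the setting of [KWK10].

The *profile* of $C$ is the list of the totals $L_i$, $i\in C$, in nonincreasing order. For a profile $b_1\ge\dots\ge b_U$ define

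$$\rho(b)=\sum_{j=1}^U\Big(\sqrt{m\,b_j\ln(ed/j)}+m\ln(ed/j)\Big). \tag{3}$$

The terms of this sum are nonincreasing in $j$.

We access $\mathcal C$ through an oracle that returns a cheapest concept for given nonnegative prices, breaking ties by a fixed order.

### 2.1 Toll Hedge

The algorithm keeps a toll $\theta_i$ on each component, initially zero. The toll determines a random price and a deterministic capacity.

**Prices** Component $i$ has a scale $s_i>0$ and a prior weight $w_i\in(0,1]$. Put

$$\lambda_i=\ln(1/w_i),\qquad u_i=\lambda_i+\theta_i/s_i.$$

Before the first trial, draw independent rate-one Poisson point processes $\Pi_i$ on $(0,\infty)$. The price of $i$ is $s_i+c$ times the largest point of $\Pi_i\cup\{0\}$ that is at most $u_i$. For fixed tolls the prices are therefore distributed as $(s_i+c)(u_i-Z_i)^+$, with independent standard exponentials $Z_i$.

The *leader* $\mathbf C(\theta)$ is the oracle's answer at these prices. Its *usage* is $x(\theta)=\mathbb E[\mathbf C(\theta)]$.

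**Capacities** A *potential* is a function $\Phi:[0,\infty)^2\to[0,\infty)$ of a toll and a cumulative loss, with three properties. It is convex and continuously differentiable in the toll. For each $L$, the difference $\Phi(\theta,L)-\theta$ is bounded below. Finally, its *capacity* $v=\partial\Phi/\partial\theta$ satisfies

$$\Phi(\theta,L+\ell)\le\Phi(\theta,L)-\ell\,v(\theta,L)\qquad\text{for all }\ell\in[0,1]. \tag{4}$$

Each component has a potential $\Phi_i$. We write $v_i$ for its capacity at the current toll and cumulative loss. The main example is the *exponential potential*

$$\Phi_i(\theta,L)=\frac{w_i}{a_i}\,e^{a_i\theta-\eta_iL},\qquad \eta_i>0,\quad a_i=1-e^{-\eta_i}.$$

It satisfies (4) because $e^{-\eta_i\ell}\le1-a_i\ell$ on $[0,1]$. A loss multiplies its capacity by $e^{-\eta_i\ell}$, as in CH.

**The algorithm** Fix $\varepsilon\in(0,1]$ and let $\gamma_t=\varepsilon/(2dt^2)$. In trial $t$:

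1. While some $i$ has $x_i>v_i+\gamma_t$, raise $\theta_i$ until $x_i=v_i+\gamma_t/2$.
2. Play $\mathbf C(\theta)$.

The tolls depend on the losses, but not on the sampled processes $\Pi_i$. Beyond this, the analysis uses two facts:

- **(A)** $x_i\ge v_i$ whenever $\theta_i$ is rising.
- **(B)** $x_i\le v_i+\gamma_t$ for all $i$ when trial $t$ is played.

Suppose $u_i$ rises by $h$. The leader can change only if it contains $i$ and $\Pi_i$ has a point in the newly covered interval. These two events are independent, so

$$\mathbb P(\text{the leader changes})\le x_ih. \tag{5}$$

In particular, $x_i$ is 1-Lipschitz in $u_i$.

This implies that step 1 terminates. Convexity and the lower bound on $\Phi_i-\theta_i$ give $\lim_{\theta_i\to\infty}v_i\ge1$, so within a trial each toll stays in a bounded interval. On that interval $x_i-v_i$ is uniformly continuous in $\theta_i$, uniformly in the other tolls. Every raise lowers $x_i-v_i$ by at least $\gamma_t/2$, so the lengths of the raises are bounded away from zero.

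### 2.2 Regret bounds

The analysis has one step for the prices and one for the capacities. Below, $\theta$ denotes the final tolls, and integrals run along the path taken by the tolls.

**Lemma 1** *Let $S$ be the number of switches. For every $C\in\mathcal C$,*

$$\int x\cdot d\theta+c\,\mathbb E[S]\le\sum_{i\in C}(s_i+c)(u_i-1)+\sum_{i}(s_i+c)w_i.$$

**Proof:** Cut each raise into short pieces and apply (5) to each piece. In the limit, $\mathbb E[S]\le\sum_i\int x_i\,du_i$. Since $d\theta_i=s_i\,du_i$, the left side is at most $\sum_i(s_i+c)\int x_i\,du_i$.

Let $F(u)$ be the expected price of the leader, and represent the prices through the $Z_i$. For fixed $Z$, the leader's price is Lipschitz in $u_i$. Its derivative is almost everywhere $(s_i+c)\mathbf C_i\mathbf 1\{Z_i<u_i\}$, whose expectation is at least $(s_i+c)(x_i-e^{-u_i})$. Integrating from the initial value $u=\lambda$ gives

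$$\sum_i(s_i+c)\int x_i\,du_i\le F(u)-F(\lambda)+\sum_i(s_i+c)(w_i-e^{-u_i}).$$

Prices are nonnegative, so $F(\lambda)\ge0$. The leader is no more expensive than $C$, so $F(u)\le\sum_{i\in C}(s_i+c)(u_i-1+e^{-u_i})$. Substituting these bounds proves the claim. ■

**Lemma 2** *For every $C\in\mathcal C$,*

$$\mathbb E[\mathrm{cost}]\le\sum_{i\in C}\Big(\big(1+\tfrac c{s_i}\big)\theta_i-\Phi_i(\theta_i,L_i)+(s_i+c)(\lambda_i-1)\Big)+\sum_i\Big(\Phi_i(0,0)+(s_i+c)w_i\Big)+\varepsilon.$$

**Proof:** By (A), all raises together increase $\sum_i\Phi_i$ by at most $\int x\cdot d\theta$. By (4) and (B), the loss of trial $t$ decreases this sum by at least $x\cdot\ell^t-d\gamma_t$, and $x\cdot\ell^t$ is the expected loss of that trial. As $\sum_td\gamma_t\le\varepsilon$, the total expected loss is at most

$$\int x\cdot d\theta+\sum_i\big(\Phi_i(0,0)-\Phi_i(\theta_i,L_i)\big)+\varepsilon.$$

Drop the final potentials outside $C$, add $c\,\mathbb E[S]$, and apply Lemma 1. ■

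**Exponential potentials** Put $\Theta_i=(\eta_iL_i+\lambda_i)/a_i$, so that the final capacity is $e^{a_i(\theta_i-\Theta_i)}$. The capacity starts at $w_i\le1$, and by (A) it never rises above 1. Hence $\theta_i\le\Theta_i$. The inequality $e^y\ge1+y$ also gives $\theta_i-\Phi_i(\theta_i,L_i)\le\Theta_i-1/a_i$.

We parametrize the learning rate by $r_i=1/a_i-1>0$. Then

$$\eta_i/a_i=(1+r_i)\ln(1+1/r_i)\le1+\tfrac1{2r_i},$$

and Lemma 2 yields

$$\begin{aligned}\mathbb E[\mathrm{cost}]\le{}&\sum_{i\in C}\Big[\big(1+\tfrac c{s_i}\big)\Big(\big(1+\tfrac1{2r_i}\big)L_i+(1+r_i)\lambda_i\Big)+(s_i+c)\lambda_i\Big]\\&+\sum_i(w_i-C_i)(m+r_i+s_i)+\varepsilon.\end{aligned} \tag{6}$$

A convenient choice is $r_i=s_i=my_i$ with $y_i\ge1$. Then $c/s_i\le1$, so the coefficient of $L_i$ is at most $1+1/y_i$ and that of $\lambda_i$ is at most $4my_i$. Thus

$$\mathbb E[\mathrm{cost}]-C\cdot L\le\sum_{i\in C}\Big(\frac{L_i}{y_i}+4my_i\lambda_i\Big)+3m\sum_iw_iy_i+\varepsilon. \tag{7}$$

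**Copies** We do not know in advance which parameters suit which component. We therefore replace each component by several copies, which share its losses but have their own parameters. A concept of the enlarged class is a concept of $\mathcal C$ together with a choice of one copy of each of its components. The oracle for this class selects the cheapest copy of every component and calls the original oracle.

We run TH on the enlarged class and play the underlying concept. This preserves the loss and adds no switches. In (6) and (7) we may then choose the comparator's copies in hindsight, while the unrestricted sums range over all copies.

**Theorem 3** *For every class $\mathcal C$ and every $c\ge0$, the following hold on all loss sequences.*

*(a) Given positive integers $U_j$ and reals $b_j\ge0$, TH can be tuned to have regret at most (2) against every concept that splits into parts of sizes $U_j$ and losses at most $b_j$.*

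*(b) Given one number $R\ge m$, TH can be tuned to have regret at most $23R$ against every concept whose profile $b$ satisfies $\rho(b)\le R$.*

*(c) Let $\Lambda=m\ln(ed)$. With no information about the losses, TH with restarts has regret at most $122\sum_{i\in C^\star}(\sqrt{\Lambda L_i}+\Lambda)$ against any best concept $C^\star$.*

**Proof of (a):** Give each component one copy per part. Copy $j$ has weight $U_j/d$ and parameters $r_j,s_j$. Let the comparator use copy $j$ on part $j$. The copies of type $j$ have total weight $U_j$, and the comparator uses $U_j$ of them, so the last sum in (6) vanishes.

The coefficient of $L_i$ in (6) exceeds 1, so part $j$ contributes to the regret at most

$$\big(1+\tfrac c{s_j}\big)\Big(\big(1+\tfrac1{2r_j}\big)b_j+(1+r_j)H_j\Big)+(s_j+c)H_j-b_j.$$

The infimum of the large bracket over $r_j$ is

$$M_j=b_j+\sqrt{2b_jH_j}+H_j\le\big(\sqrt{b_j}+\sqrt{H_j}\big)^2.$$

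The infimum of the contribution over $r_j$ and $s_j$ is then $M_j-b_j+2\sqrt{cM_jH_j}+cH_j$, which is at most the $j$th term of (2). Infima that are not attained can be approached within $\varepsilon/2$ in total, and we run TH with $\varepsilon/2$ in place of $\varepsilon$. ■

**Proof of (b):** Use (7) with $\varepsilon=1$. Take one copy for each power of two $y\in[1,R/m]$, with weight $\min\{1,(y_0/y)^2\}$, where $y_0=R/(md)$. Summing two geometric series shows that the copies of one component have $\sum wy\le4y_0$. The last two terms of (7) are thus at most $12R+1\le13R$.

Let $\mu_j=\ln(ed/j)$, and let $\rho_j$ be the $j$th term of (3). For the component of rank $j$ in the profile, take the largest power of two

$$y\le\max\Big\{1,\sqrt{b_j/(m\mu_j)}\Big\}.$$

Then $b_j/y\le2\rho_j$ and $m\mu_jy\le\rho_j$. The terms of (3) are nonincreasing, so $R\ge j\rho_j\ge jmy$. Hence this copy exists, and its weight is at least $(j/d)^2$, so its $\lambda$ is at most $2\mu_j$. It contributes at most $10\rho_j$ to (7). These contributions sum to at most $10R$. ■

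**Proof of (c):** Write $\psi(C)=\sum_{i\in C}(\sqrt{\Lambda L_i}+\Lambda)$. For $Y\ge1$, take one copy of weight $d^{-4}$ for each power of two $y\in[1,Y]$. Suppose that $C\cdot L\le\Lambda Y^2$. For $i\in C$ choose the largest available $y\le\max\{1,\sqrt{L_i/\Lambda}\}$. By (7) with $\varepsilon=1$, the regret against $C$ is at most

$$18\,\psi(C)+6mYd^{-3}+1. \tag{8}$$

Let $B_h=\Lambda d^{2h}$. Assign each trial to the least phase $h\ge1$ such that some concept has loss at most $B_h$ before that trial. At the start of phase $h$, restart with $Y=d^{h+2}$. At the end of phase $h$, some concept has total loss at most $B_h+d\le2B_h$. Let $J$ be the last phase. The regret has three contributions.

- In phase $h$, the last two terms of (8) and the switch at the restart cost at most $7\Lambda d^{h-1}$. The total is at most $14\Lambda d^{J-1}$.
- In a phase $h\le J-2$, apply (8) to the best concept for that phase alone. Its loss there is at most $2B_h$ and at most that of $C^\star$. By Cauchy–Schwarz, its $\psi$ for the phase is at most $\sqrt{2d\Lambda B_h}+d\Lambda\le2\Lambda d^{h+1}$. These phases contribute at most $72\Lambda d^{J-1}$.
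- In phases $J-1$ and $J$, the bound (8) applies to $C^\star$, because $\ell^\star\le2B_J\le\Lambda d^{2J+2}$. They contribute at most $36\,\psi(C^\star)$.

It remains to check that $\Lambda d^{J-1}\le\psi(C^\star)$. For $J=1$ this holds because $C^\star$ is nonempty. For $J\ge2$ we have $\ell^\star>B_{J-1}$, so $\Lambda d^{J-1}\le\sqrt{\Lambda\ell^\star}\le\psi(C^\star)$. ■

### 2.3 The best potentials

For $c=0$ we can identify the best potential for a prescribed guarantee. Let $g:[0,\infty)\to\mathbb R$ be concave and nondecreasing, and let $N$ be a rate-one Poisson counting process. Define

$$V(g)=\sup_\tau\mathbb E\big[(\tau-g(N_\tau))^+\big],\qquad V_p(g)=\inf_{\beta\in\mathbb R}\big(p\beta+V(g+\beta)\big),$$

where $\tau$ ranges over bounded stopping times.

**Theorem 4** *Let $c=0$ and $V(g)<\infty$. For every class and every $\varepsilon>0$, TH can be tuned so that on all loss sequences and for all $C\in\mathcal C$,*

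$$\mathbb E[\mathrm{cost}]\le\sum_{i\in C}g(L_i)+d\,V(g)+\varepsilon.$$

*If all concepts have $U=pd$ components, then $V(g)$ may be replaced by $V_p(g)$.*

**Proof:** Let

$$\Psi(\theta,L)=\sup_\tau\mathbb E\big[(\theta+\tau-g(L+N_\tau))^+\big].$$

This function lies between $(\theta-g(L))^+$ and $\theta+V(g)$. It is convex in each argument, and it is nondecreasing and 1-Lipschitz in $\theta$. One stopping rule waits for time $h$, continues nearly optimally if $N_h\le1$, and stops otherwise. Hence

$$\Psi(\theta,L)\ge e^{-h}\Psi(\theta+h,L)+he^{-h}\Psi(\theta+h,L+1).$$

For $\xi>0$ put $\Phi(\theta,L)=\xi^{-1}\int_0^\xi\Psi(\theta+y,L)\,dy$. Then $\Psi\le\Phi\le\Psi+\xi$. The function $\Phi$ is continuously differentiable in $\theta$, and it inherits convexity and the displayed inequality. Letting $h\downarrow0$ in that inequality gives (4) for $\ell=1$. Convexity in $L$ extends it to $\ell\in[0,1]$, so $\Phi$ is a potential.

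Apply Lemma 2 with $\Phi_i=\Phi$, $w_i=1$, $s_i=\xi$ and tolerance $\varepsilon/2$. Use $\theta-\Phi(\theta,L)\le g(L)$ and $\Phi(0,0)\le V(g)+\xi$, and take $\xi=\varepsilon/(4d)$. This proves the first claim. The second follows by applying the first to $g+\beta$ for a nearly optimal $\beta$. ■

Theorem 7 below shows that $V_p(g)$ cannot be lowered.

## 3 Applications

**Implementation** For Theorem 3 it suffices to estimate the usage. Before each raise, estimate every $x_i$ within $\gamma_t/4$ by calling the oracle on fresh prices. If some estimate exceeds $v_i+3\gamma_t/4$, raise $\theta_i$ by $\gamma_t\min\{1,s_i\}/8$. Otherwise play.

Suppose the estimates are accurate. Then (B) holds. A raise starts with $x_i>v_i+\gamma_t/2$. During it, $x_i$ falls by at most $\gamma_t/8$ and $v_i$ rises by at most $\gamma_t/4$, so (A) holds too.

By Hoeffding's inequality, $O(\gamma_t^{-2}\ln(dj/\delta))$ calls for the $j$th estimate make all estimates accurate with probability at least $1-\delta$. The fresh prices are independent of the $\Pi_i$, so Theorem 3 holds conditionally on this event. Since $\theta_i\le\Theta_i$, trial $t$ takes a number of oracle calls polynomial in $d$, $t$, $c$, $1/\varepsilon$, $\ln(1/\delta)$ and the tuning data. No description of the convex hull of $\mathcal C$ is needed.

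Table 1: The classes of [KWK10] and their oracles

| Class | $U$ | $d$ | Oracle |
|---|---|---|---|
| $k$-sets (experts for $k=1$) | $k$ | $n$ | selection |
| Truncated permutations | $k$ | $kn$ | bipartite matching |
| Paths in the complete digraph with $n$ inner nodes | comparator's length | $n(n+1)+1$ | shortest path |
| Undirected spanning trees | $n-1$ | $n(n-1)/2$ | minimum spanning tree |
| Directed spanning trees with fixed root | $n-1$ | $(n-1)^2$ | minimum arborescence |

### 3.1 $k$-sets

Suppose that only $j<k$ elements of the best set ever incur loss. For $c=0$, Theorem 3(a) with two parts bounds the regret by

$$\sqrt{2\ell^\star j\ln(n/j)}+j\ln(n/j)+(k-j)\ln\tfrac n{k-j}+\varepsilon.$$

The leading term is that of learning $j$-sets, whatever the value of $k$.

### 3.2 Truncated permutations, paths and spanning trees

For these classes $\ln(ed/j)=\Theta(\ln n)$ for all $j\le U$, and the bounds of [KWK10] have order $\sqrt{\ell^\star U\ln n}+U\ln n$. Theorem 3(c) gives, without tuning and with switches charged,

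$$O\Big(\sqrt{(1+c)\ln n}\,\sum_{i\in C^\star}\sqrt{L_i}+(1+c)\,U\ln n\Big).$$

The sum lies between $\sqrt{\ell^\star}$ and $\sqrt{U\ell^\star}$. Since the prices are nonnegative, cycles in the graph pose no difficulty for the path oracle.

## 4 Lower bounds

Our adversaries give the components independent Poisson clocks. When the clock of component $i$ rings, the adversary presents a *burst*: a run of trials in which $i$ has loss 1 and all other components have loss 0. The resulting sequence does not depend on the learner. A lower bound on the average regret therefore holds for some fixed sequence.

### 4.1 Every profile

We start with a race among $q$ clocks, which plays the role of the expert lower bound in [KWK10].

**Lemma 5** *Let $N_1,\dots,N_q$ be independent rate-one Poisson processes, with $q\ge2$. Let $z=\lfloor\log_2q\rfloor$, and let $B\ge0$ be an integer. There are a stopping time $\tau$ of finite mean and a winner $i$, chosen at time $\tau$, such that $N_i(\tau)\le B$ and*

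$$\mathbb E[\tau-N_i(\tau)]\ge(\sqrt{Bz}+z)/22.$$

**Proof:** We take the better of two rules and call its expected gain $G$. The first rule waits until only one clock has never rung and selects that clock. This gives $G\ge\sum_{j=2}^q1/j\ge z/2$.

We claim that also $G\ge\sqrt{Bz}/4-2$. For $B<2z$ the first rule already gives this, so assume $B\ge2z$. Let $T=B/2$, and let $\sigma$ be the first time that only one count is at most $B$. The second rule stops at $\tau=\min\{\sigma,T\}$ and selects a smallest count.

Put $X_t=t-\min_iN_i(t)$. If $\sigma<T$, then $N_1(T)$ or $N_2(T)$ exceeds $2T$. By Chebyshev's inequality this has probability at most $2/T$. Since $X_T-X_\tau\le T\,\mathbf 1\{\sigma<T\}$, we get $\mathbb E X_\tau\ge\mathbb E X_T-2$.

To bound $\mathbb E X_T$, hold a knockout tournament among $2^z$ clocks, with $z$ rounds of duration $h=T/z\ge1$. Each match is won by the clock with fewer rings in that round. Later rounds are independent of earlier ones. So in each round the champion has on average $h-\mathbb E|\Delta|/2$ rings, where $\Delta$ is the difference of two independent Poisson variables of mean $h$. We have $\mathbb E\Delta^2=2h$ and $\mathbb E\Delta^4=2h+12h^2\le14h^2$. Hölder's inequality gives

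$$\mathbb E|\Delta|\ge(\mathbb E\Delta^2)^{3/2}(\mathbb E\Delta^4)^{-1/2}\ge\sqrt{h/2}.$$

Thus $\mathbb E X_T\ge\frac z2\sqrt{h/2}=\sqrt{Bz}/4$, which proves the claim.

Since $G\ge1/2$, we conclude that $\sqrt{Bz}\le4G+8\le20G$ and $z\le2G$. ■

**Theorem 6** *There is a universal constant $\kappa>0$ with the following property. Take a class from Table 1 with $n\ge4$. For $k$-sets assume $k\le n/4$, and for paths take any $2\le U\le n+1$. For every $c\ge0$, every $b_1\ge\dots\ge b_U\ge0$ and every algorithm, some loss sequence forces regret at least $\kappa\rho(b)$, while its best concept has at most $U$ components and a profile bounded entrywise by $b$.*

Together with Theorem 3(b), this shows that the minimax regret for the profile $b$ is $\Theta(\rho(b))$.

**Proof:** Use rate-one clocks and bursts of length $m'=\lfloor c\rfloor+1\ge m/2$. If the learner uses $i$ in the first trial of a burst on $i$, then the burst costs it at least $m'$. Indeed, it either stays and loses $m'$, or switches and pays at least $1+c$.

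Race $j$ applies Lemma 5 with $B=\lfloor b_j/m'\rfloor$ to a block $Q_j$ of components. Write $\tau_j$ for its duration and $z_j=\lfloor\log_2|Q_j|\rfloor$. Its winner suffers loss at most $b_j$. We will arrange races $1,\dots,M$, with $M\ge U/3$ and $z_j=\Omega(\ln(ed/j))$, so that two conditions hold:

1. At all times, every concept contains at least as many running clocks as there are races in progress.
2. Some concept $C$ consists of the winners and of components that get no loss, and each winner gets loss only during its own race.

By the first condition, $\mathbb E[\mathrm{cost}]\ge m'\sum_j\mathbb E\tau_j$. By the second condition and Lemma 5, the average regret against $C$ is at least

$$\frac{m'}{22}\sum_{j\le M}\Big(\sqrt{\lfloor b_j/m'\rfloor z_j}+z_j\Big)\ge\frac1{44}\sum_{j\le M}\Big(\sqrt{m'b_jz_j}+m'z_j\Big)=\Omega(\rho(b)).$$

The last step uses that the terms of (3) are nonincreasing. Appending enough trials with loss 1 outside $C$ makes $C$ the unique best concept and does not lower this regret. It remains to arrange the races.

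**$k$-sets** Take disjoint blocks of sizes $\lfloor\sqrt{n/j}\rfloor\ge2$ for $j\le k$. They fit because their total size is at most $2\sqrt{nk}\le n$. Start all $n$ clocks and all races together. When a race ends, stop only its winner's clock, and finish when all races have ended. The number of stopped clocks equals the number of finished races, so both conditions hold.

For the other classes we run the races one after another. During race $j$ we run fresh clocks on a set $K_j\supseteq Q_j$ that meets every concept, and no other clocks. Both conditions hold if the final concept meets each $K_j$ only in the $j$th winner, and the winners are distinct. In every case $|Q_j|\ge\lfloor n/2\rfloor$.

**Truncated permutations** Take $M=\min\{k,\lfloor n/2\rfloor\}$. Let $K_j$ contain all assignments to slot $j$, and let $Q_j$ contain those whose item no earlier winner uses. Fill the remaining slots with unused items.

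**Spanning trees** Call $\lfloor n/2\rfloor$ of the nodes hubs, including the root if there is one. Number the other $M=\lceil n/2\rceil$ nodes. Let $K_j$ contain the edges at node $j$, or those entering it in the directed case. Let $Q_j$ contain those that come from a hub. Complete the winners with a tree on the hubs.

**Paths** Take $M=\min\{U-1,\lfloor n/2\rfloor\}$. The earlier winners form a path from the source. Let $K_j$ contain all edges that leave the node set of this path. Let $Q_j$ contain the edges from its last node to unvisited inner nodes. After race $M$, add the edge to the sink. ■

### 4.2 Exact constants

**Theorem 7** *Fix a rational $p\in(0,1)$ and a concave nondecreasing $g$, and let $d\to\infty$ with $k=pd$ an integer. Suppose that algorithms for $k$-sets guarantee $\mathbb E[\mathrm{cost}]\le\sum_{i\in C}g(L_i)+A_d$ for all loss sequences and all $C$.*

*(a) If $c=0$, then $\liminf A_d/d\ge V_p(g)$.*

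*(b) For $c\ge0$ and $\eta>0$, put $\nu=c+1/(1-e^{-\eta})$. If $g(L)=\nu\eta L$, then $\liminf A_d/d\ge\nu p\ln(1/p)$.*

**Proof:** Let the clocks have rate $1/m$. Give the bursts independent geometric lengths $J$, with $\mathbb P(J\ge j)=q^{j-1}$ and $q=c/m$. Let $N_t$ be the total burst length of one clock by time $t$. For $c=0$ this is the rate-one Poisson process.

Take a stopping time $\tau\le T$ and an event $E$ of probability $p$ that is decided at time $\tau$. Both may use independent randomization. We first show that

$$\liminf A_d/d\ge\mathbb E\big[(\tau-g(N_\tau))\mathbf 1_E\big]. \tag{9}$$

Give each component an independent copy $(\tau_i,E_i)$, and stop its clock at $\tau_i$ if $E_i$ occurs. Run until time $T$, and append one trial with zero loss.

Consider a burst on a component that the learner uses in the burst's first trial. Condition on the past and on the learner's randomness. If the burst went on forever, the learner would first switch after some number $j\ge1$ of its trials, possibly infinite. Charge each switch to the trial before it. The expected cost of the burst is then at least

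$$\mathbb E\min\{J,j\}+c\,\mathbb P(J\ge j)=m(1-q^j)+cq^{j-1}=m.$$

If $f(t)$ clocks have stopped by time $t$, then the learner's set contains at least $k-f(t)$ running clocks. Therefore

$$\mathbb E[\mathrm{cost}]\ge\mathbb E\int_0^T(k-f(t))\,dt=kT-d\,\mathbb E[(T-\tau)\mathbf 1_E]=d\,\mathbb E[\tau\mathbf 1_E].$$

Choose a $k$-set $C$ that differs from the set of stopped components in $|f(T)-k|$ places. This number has mean at most $\sqrt d$. Since $g$ grows at most linearly, $\mathbb E[g(L_i)^2]$ is bounded independently of $d$. By Cauchy–Schwarz,

$$\mathbb E\sum_{i\in C}g(L_i)\le d\,\mathbb E[g(N_\tau)\mathbf 1_E]+O(d^{3/4}).$$

Subtracting proves (9).

(a) For $p'\in[0,1]$, let $W(p')$ be the supremum of the right side of (9) over bounded rules with $\mathbb P(E)=p'$. Choosing between two rules by an initial coin shows that $W$ is concave. Also $W(p')\ge-p'g(0)$.

If $W(p)=\infty$ we are done. Otherwise $W$ is finite and has a supergradient $\beta$ at $p$. For any bounded $\tau$, the event $E=\{\tau>g(N_\tau)+\beta\}$ gives

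$$\mathbb E\big[(\tau-g(N_\tau)-\beta)^+\big]\le W(\mathbb P(E))-\beta\,\mathbb P(E)\le W(p)-\beta p.$$

Hence $V_p(g)\le W(p)$, and (9) gives the claim.

(b) Let $X_t=t-\nu\eta N_t$. A direct computation gives $1-\mathbb E e^{-\eta J}=m/\nu$, so $e^{X_t/\nu}$ is a martingale. The process $X$ has no upward jumps, and it tends to $-\infty$ because $\nu\eta>1$. By optional stopping, it reaches the level $\nu\ln(1/p')$ with probability $p'$.

Take $p'\in(p,1)$. For large $T$, this level is reached by time $T$ with probability above $p$. Stop at the hitting time or at $T$, whichever comes first. Thin the hitting event by a coin to obtain an event $E$ of probability $p$. Then (9) gives the lower bound $p\nu\ln(1/p')$. Let $p'\downarrow p$. ■

Part (a) matches Theorem 4 exactly. It also shows that $\ln(ed)$ in Theorem 3(c) cannot be replaced by $\ln(ed/U)$. At fixed $p$, such a bound would give $A_d=0$ for $g(L)=L+K\sqrt L+K$ with some constant $K$. But $V_p(g)=\infty$ for this $g$, by the law of the iterated logarithm.

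For $c=0$, part (b) says that the guarantee $(\eta\ell^\star+H)/(1-e^{-\eta})$, from which [KWK10] derive (1), has an asymptotically optimal additive term. For experts this was known [FS97, Vov98].

For general $c$ we have $\nu\eta=1+(c+\frac12)\eta+O(\eta^2)$. So tuning a guarantee linear in $\ell^\star$ cannot give a coefficient of $\sqrt{\ell^\star H}$ below $\sqrt{2+4c}$. Our coefficient $\sqrt2+2\sqrt c$ is within a factor $\sqrt2$ of this. The ratio equals 1 at $c=0$ and tends to 1 as $c\to\infty$.

## 5 Comparison to other algorithms

**Component Hedge** The gap between (1) and Theorem 3 reflects the behavior of CH itself. Let $c=0$, and let a concept choose one element from each of $U$ pairs. With the uniform prior, CH runs Hedge on every pair with a common rate $\eta$.

Play $2U^2$ trials. In the first pair, give loss 1 to the two elements alternately. In every other pair, always give loss 1 to the second element. The regret of CH is

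$$\frac{U^2}2\tanh\frac\eta2+(U-1)\sum_{t=0}^{2U^2-1}\frac1{1+e^{\eta t}}\ \ge\ \frac{U^2}2\tanh\frac\eta2+\frac{U-1}4\min\{2U^2,1/\eta\}.$$

Considering $\eta\ge U^{-1/2}$ and $\eta<U^{-1/2}$ separately shows that this is $\Omega(U^{3/2})$ for every $\eta$. The best concept has profile $(U^2,0,\dots,0)$, so untuned TH has regret $O(U\ln U)$.

**Lazy algorithms** The Shrinking Dartboard [GVW10] is a lazy form of EH. Its analysis gives a leading term of order $\sqrt{(U+c)\ell^\star\ln|\mathcal C|}$, and the range factor of EH is real in the worst case [ABL14]. When $\ln|\mathcal C|$ has order $H$, as for permutations and trees, (2) with a single part is already smaller by a factor of order $\sqrt{(U+c)/(1+c)}$. The random-walk forecaster [DLN13] has a regret bound of order $U\sqrt{dT}$ over $T$ trials, up to logarithms. Lazy online convex optimization [SK21] gives bounds in terms of the horizon and Euclidean norms.

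**Adaptive bounds** The closest earlier work for $c=0$ is [CLW21]. It bounds the regret against each expert by that expert's own losses, with a factor $\ln(dT)$. Its Lemma 1 allows any convex subset of the simplex, and so offers another route to (7), with larger constants, when $c=0$ and all concepts have equal size. That analysis does not control switches or give the constants of (2) and Theorem 4.

Component iProd [KE15] has a second-order bound that sums over all components before taking the square root. It is incomparable with ours. The near-optimality of Hedge in [FMJ+25] concerns losses that are bounded per concept rather than per component.

**Exact analyses** Achievable regret bounds are characterized by martingale inequalities in [FRS15], and random unit losses are shown to be optimal against experts in [AWY08]. Theorems 4 and 7 follow these ideas. The tolls let one scalar stopping problem serve every concept class.

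## 6 Conclusion

Toll Hedge extends the bound of Component Hedge to arbitrary partitions of the best concept and to costly switches, using only linear optimization over the class. On the standard classes its regret has the optimal order for every profile and every switching cost.

**Open problems** Our implementation uses polynomially many oracle calls per trial, with a count that grows with $t$, whereas FPL uses one. A faster toll update would make the method more practical.

For $0<c<\infty$ the coefficients $\sqrt2+2\sqrt c$ and $\sqrt{2+4c}$ differ. We do not know whether every class admits the guarantee $\nu(\eta\ell^\star+H)$ that Theorem 7(b) leaves possible.
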